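# FUNCTION VALUES VERSUS LINEAR MEASUREMENTS IN NONSEQUENTIAL OPTIMIZATION UNDER A GAUSSIAN PRIOR

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let $x$ be a random continuous function on a compact metric space $T$, with maximum $S(x)$ and sup norm $|x|$, and let $D\subset T$ be countable and dense. One observes $x$ at $m$ points of $D$, fixed in advance, and selects a point of $T$ at which the conditional mean is largest. Write $v_m(x)$ for the value of $x$ there. Rich ([13], Theorem 4.5) proved that if $E|x|<\infty$, then the loss $E|S(x)-v_m(x)|$ tends to zero as the observation points run through $D$. His theorem gives no rate. We show that for every Gaussian prior, well chosen points do as well as the best nonsequential linear measurements, up to universal factors in their number and in the loss.

Let $x$ be Gaussian, with arbitrary mean and covariance. Let $r_m$ be the infimum of the loss over all choices of $m$ points of $D$. Let $\rho_n$ be the infimum of the loss over all Gaussian experiments with at most $n$ degrees of freedom, as defined in Section 4. These include the observation of any $n$ continuous linear functionals fixed in advance, so $\rho_m\le r_m$. We prove that for $k\ge n\ge1$,

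$$r_{2k}\le\frac{\sqrt{k+1}+\sqrt n}{\sqrt{k+1}-\sqrt n}\;\rho_n. \tag{1}$$

In particular $r_{4n}\le6\rho_n$. Moreover, $D$ has a single ordering, depending on the prior, for which

$$E|S(x)-v_m(x)|\le\bigl(1+14\sqrt{n/m}\,\bigr)\rho_n\qquad\text{whenever } m\ge48n \text{ and }\rho_n>0.$$

Inequality (1) is sharp in the following sense. Let $\Gamma(m,n)$ be the least constant such that $r_m\le\Gamma(m,n)\rho_n$ for all $T$, $D$ and Gaussian priors, not necessarily centered. Then *$\Gamma(m,n)$ is finite if and only if $m\ge2n$.* For $n\ge2$ and $m\ge2n$,

$$\frac1{96}\,\frac{\alpha}{1-\alpha}\le\Gamma(m,n)-1\le\frac{2\alpha}{1-\alpha},\qquad \alpha=\Bigl(\frac n{\lfloor m/2\rfloor+1}\Bigr)^{1/2}. \tag{2}$$

Thus, for $n\ge2$ and $0<\varepsilon\le1$, the number of points needed to guarantee a factor $1+\varepsilon$ has exact order $n/\varepsilon^2$. We also show that no bound with universal factors holds for sequential observations, or for all log-concave priors.

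Earlier rates for this problem concern special classes of priors. Ritter [14] found the order $m^{-1/2}$ for Wiener measure, and upper bounds under smoothness assumptions appear in [16], [8] and [15]. For Wiener measure, sequential rules are much faster [2], [7]. Function values have often been compared with general linear functionals in *approximation* problems. We refer to the survey [12], and to the sharp worst case bound of Neumayer and Ullrich [11] for uniform approximation in reproducing kernel Hilbert spaces. Bounding the loss by an approximation error cannot give (1), since the loss may be of smaller order than that error (Theorem 4.3). We know of no earlier comparison for the optimization loss. The closest result in method is the column selection theorem of Guruswami and Sinop [9], which concerns a quadratic loss.

**2. Random projections.** In this section and the next, $H$ is a finite dimensional Euclidean space with norm $\|\cdot\|$. The orthogonal projection onto a subspace $W$ is $P_W$, and $Q_W=I-P_W$. For $a\in H$, we write $aa^*$ for the operator $z\mapsto\langle a,z\rangle a$. Inequalities between symmetric operators refer to their quadratic forms.

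The distribution used in the next proof is the volume sampling of [4]. The theorem is an operator form of the computation in [9], and related formulas are in [1]. We prove it for completeness.

**Theorem 2.1.** *Let $a_1,\dots,a_N\in H$, let $A=\sum a_ia_i^*$, and let $k\ge1$ be an integer. There is a random subspace $W$, spanned by at most $k$ of the $a_i$, such that $R=(EQ_W)A$ is symmetric and*

$$0\le R\le A,\qquad R\le\frac{\operatorname{tr}R}{k+1}\,I.$$

**Proof.** If the span of all the $a_i$ has dimension at most $k$, take it for $W$. Then $R=0$.

Otherwise, for an index set $K$, let $\Delta(K)$ be the Gram determinant of $(a_i)_{i\in K}$, and let $P_K,Q_K$ be the projections associated with their span. Choose a set $K$ of size $k$ with probability proportional to $\Delta(K)$, and let $W$ be its span. For each $J$ of size $k+1$ we claim that

$$\Delta(J)P_J=\sum_{i\in J}\Delta(J\setminus i)\,Q_{J\setminus i}\,a_ia_i^*. \tag{3}$$

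We have $\Delta(J)=\Delta(J\setminus i)\|Q_{J\setminus i}a_i\|^2$, so every term vanishes if $\Delta(J)=0$. If $\Delta(J)>0$, the vectors $b_i=Q_{J\setminus i}a_i/\|Q_{J\setminus i}a_i\|^2$ form the basis dual to $(a_i)_{i\in J}$ in its span. Then (3) is the identity $P_J=\sum b_ia_i^*$.

Sum (3) over $J$. Since $Q_Ka_i=0$ for $i\in K$, we obtain

$$R=\sum_{\#J=k+1}\Delta(J)P_J\Big/\sum_{\#K=k}\Delta(K).$$

Thus $R$ is a nonnegative combination of orthogonal projections of rank $k+1$. It is therefore symmetric, and $0\le R\le(\operatorname{tr}R)I/(k+1)$. The symmetric operators $EQ_W$ and $A$ have a symmetric product, so they commute. Hence $A-R=(I-EQ_W)A\ge0$. ∎

**3. Expected maxima in Euclidean spaces.** Let $F$ be a nonempty finite set, and let $\mu_t\in\mathbb R$ and $u_t\in H$ be given for $t\in F$. Let $g$ be a standard Gaussian vector in $H$.

**Definition.** For an operator $M$ on $H$ and $\beta>0$, put

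$$\Psi(M)=E\max_{t\in F}\bigl(\mu_t+\langle Mg,u_t\rangle\bigr),$$

$$f_\beta(z)=\beta^{-1}\log\sum_{t\in F}e^{\beta(\mu_t+\langle z,u_t\rangle)},\qquad \Psi_\beta(M)=Ef_\beta(Mg).$$

We have $0\le\Psi_\beta-\Psi\le\beta^{-1}\log\#F$. If $M_1M_1^*\le M_2M_2^*$, then $M_2g$ is distributed as $M_1g$ plus an independent centered vector. Since $f_\beta$ is convex, Jensen's inequality gives

$$M_1M_1^*\le M_2M_2^*\quad\Longrightarrow\quad\Psi_\beta(M_1)\le\Psi_\beta(M_2), \tag{4}$$

and the same holds for $\Psi$. The use of $f_\beta$ with Gaussian integration by parts is standard; see Chatterjee [3].

**Lemma 3.1.** *Let $G$ be symmetric and let $A=E\nabla^2f_\beta(Gg)$. There are numbers $c_{st}\ge0$ such that*

$$A=\sum_{s,t\in F}c_{st}(u_s-u_t)(u_s-u_t)^*. \tag{5}$$

*For every operator $M$,*

$$\Psi_\beta(M)\ge\Psi_\beta(G)+\operatorname{tr}\bigl((M-G)^*AG\bigr). \tag{6}$$

**Proof.** Let $w_t(z)$ be the probabilities proportional to $e^{\beta(\mu_t+\langle z,u_t\rangle)}$. Differentiation gives

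$$\nabla f_\beta=\sum_tw_tu_t,\qquad\nabla^2f_\beta=\frac\beta2\sum_{s,t}w_sw_t(u_s-u_t)(u_s-u_t)^*,$$

which proves (5). Both derivatives are bounded, so integration by parts yields, for every operator $C$,

$$E\langle\nabla f_\beta(Gg),Cg\rangle=\operatorname{tr}(C^*AG). \tag{7}$$

By convexity, $f_\beta(Mg)\ge f_\beta(Gg)+\langle\nabla f_\beta(Gg),(M-G)g\rangle$. Taking expectations proves (6). ∎

In the next theorem $I$ represents complete information and $B$ represents a given experiment. We apply (6) at a point $G$ between the two. The same operator $A$ then bounds from below the gain in passing from $G$ to $I$, and bounds from above the loss in passing from $G$ to a random projection.

**Theorem 3.1.** *Let $k\ge1$ be an integer, let $0<n<k+1$, and put $\alpha=\sqrt{n/(k+1)}$. Suppose that $0\le B\le I$ and $\operatorname{tr}B^2\le n$. There is a subspace $W$, spanned by at most $k$ of the differences $u_s-u_t$, such that*

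$$\Psi(I)-\Psi(P_W)\le\frac{1+\alpha}{1-\alpha}\bigl(\Psi(I)-\Psi(B)\bigr).$$

**Proof.** There are finitely many eligible subspaces, and $\Psi_\beta\to\Psi$ as $\beta\to\infty$. It therefore suffices to prove the assertion for $\Psi_\beta$. Put

$$G=\frac{B+\alpha I}{1+\alpha}.$$

This operator commutes with $B$, and $B\le G\le I$. Hence $B^2\le G^2\le I$ and $G(I-G)\ge0$. Let $A$ be as in Lemma 3.1. Apply Theorem 2.1 to the vectors $\sqrt{c_{st}}\,(u_s-u_t)$ to obtain $W$ and $R$.

First take $M=I$ in (6). Since $A\ge R$,

$$\Psi_\beta(I)-\Psi_\beta(G)\ge\operatorname{tr}\bigl(AG(I-G)\bigr)\ge\operatorname{tr}\bigl(RG(I-G)\bigr). \tag{8}$$

Next take $M=P_WG$. Then $MM^*\le P_W$ and $(M-G)^*=-GQ_W$. By (4) and (6),

$$\Psi_\beta(P_W)\ge\Psi_\beta(P_WG)\ge\Psi_\beta(G)-\operatorname{tr}(Q_WAG^2).$$

Averaging over $W$ gives

$$\Psi_\beta(G)-E\Psi_\beta(P_W)\le\operatorname{tr}(RG^2). \tag{9}$$

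To compare the traces in (8) and (9), observe that

$$2\alpha\,G(I-G)-(1-\alpha)G^2=G(\alpha I-B)=\frac{\alpha^2I-B^2}{1+\alpha}.$$

By Theorem 2.1, $\operatorname{tr}(RB^2)\le(\operatorname{tr}R)(\operatorname{tr}B^2)/(k+1)\le\alpha^2\operatorname{tr}R$. Consequently

$$\operatorname{tr}(RG^2)\le\frac{2\alpha}{1-\alpha}\operatorname{tr}\bigl(RG(I-G)\bigr).$$

Together with (8) and (9), this yields

$$\Psi_\beta(I)-E\Psi_\beta(P_W)\le\Bigl(1+\frac{2\alpha}{1-\alpha}\Bigr)\bigl(\Psi_\beta(I)-\Psi_\beta(G)\bigr).$$

Finally, $\Psi_\beta(G)\ge\Psi_\beta(B)$ by (4), and some realization of $W$ does at least as well as the average. ∎

**4. Optimization in function spaces.** Let $x$ be a Gaussian random element of $C(T)$. Then $E|x|<\infty$ by Fernique's theorem. Put $\mu_t=Ex(t)$ and $u_t=x(t)-\mu_t$, and let $H_x$ be the closed span of the $u_t$ in $L_2$.

**Definition.** A *Gaussian experiment* is a family $Y$ of real random variables that is jointly Gaussian with $x$. Let $P_Y$ be the projection in $L_2$ onto the closed span of the centered members of $Y$. The number of *degrees of freedom* of $Y$ is

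$$\operatorname{df}(Y)=\sum_j\|P_Ye_j\|^2,$$

where $(e_j)$ is any orthonormal basis of $H_x$.

An experiment with $n$ members has $\operatorname{df}(Y)\le n$. A noisy experiment may have far fewer degrees of freedom than members. If linear functionals with covariance matrix $C$ are observed with independent errors of variance $\sigma^2>0$, then $\operatorname{df}(Y)=\operatorname{tr}\bigl(C(C+\sigma^2I)^{-1}\bigr)$, the quantity familiar from ridge regression.

**Definition.** Let $x_Y=E(x\mid Y)$, a random element of $C(T)$. The *loss* of $Y$ is

$$r(Y)=ES(x)-ES(x_Y).$$

We identify a finite set $Z\subset T$ with the experiment $(x(t))_{t\in Z}$, and put

$$r_m=\inf\{r(Z):Z\subset D,\ \#Z\le m\},\qquad\rho_n=\inf\{r(Y):\operatorname{df}(Y)\le n\}.$$

If a point $\tau$ is chosen as a measurable function of $Y$, then $Ex(\tau)=Ex_Y(\tau)\le ES(x_Y)$. Equality holds for a measurable maximizer of $x_Y$, which exists by [13], Section 4. So $r(Y)$ is the least expected loss attainable from $Y$, and $r(Z)$ is the quantity $E|S(x)-v_m(x)|$ of Section 1. By Jensen's inequality, further observations never increase the loss.

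**Theorem 4.1.** *For every Gaussian prior on $C(T)$, every integer $k\ge1$ and every real $n$ with $0<n<k+1$,*

$$r_{2k}\le\frac{\sqrt{k+1}+\sqrt n}{\sqrt{k+1}-\sqrt n}\;\rho_n.$$

**Proof.** Call the displayed factor $\gamma$, and fix $Y$ with $\operatorname{df}(Y)\le n$. Let $F\subset D$ be finite and nonempty. Write $S_F$ for the maximum over $F$, and let $H$ be the span of $\{u_t:t\in F\}$. Define $B\ge0$ on $H$ by

$$\langle Bu,Bu'\rangle=\langle P_Yu,P_Yu'\rangle.$$

Then $B\le I$ and $\operatorname{tr}B^2\le\operatorname{df}(Y)\le n$. Comparing means and covariances, we find that

$$ES_F(x)=\Psi(I),\qquad ES_F(x_Y)=\Psi(B).$$

Take $W$ from Theorem 3.1. Let $Z\subset F$ consist of the at most $2k$ points occurring in the differences that span $W$. The span $W'$ of $\{u_t:t\in Z\}$ contains $W$, so

$$ES(x_Z)\ge ES_F(x_Z)=\Psi(P_{W'})\ge\Psi(P_W).$$

It follows that

$$r_{2k}\le ES(x)-ES_F(x)+\gamma\bigl(ES_F(x)-ES_F(x_Y)\bigr).$$

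Let $F$ increase to $D$. Both $x$ and $x_Y$ are continuous and have integrable sup norm, so the right side tends to $\gamma\,r(Y)$ by dominated convergence. Now take the infimum over $Y$. ∎

We next put the result in the form of Rich's theorem, where one sequence of points serves for all $m$. If $D$ has fewer than $m$ points, its first $m$ points are understood to be all of $D$.

**Theorem 4.2.** *For every Gaussian prior, $D$ can be ordered so that the optimal rule based on its first $m$ points satisfies*

$$\rho_m\le E|S(x)-v_m(x)|\le\bigl(1+14\sqrt{n/m}\,\bigr)\rho_n$$

*for all positive integers $m,n$ with $m\ge48n$ and $\rho_n>0$.*

**Proof.** The first inequality holds for any ordering. For $i\ge1$ put $k=2^{i-1}$. Choose $Z_i\subset D$ with at most $2k$ points such that

$$r(Z_i)\le\frac{\sqrt k+\sqrt n}{\sqrt k-\sqrt n}\,\rho_n$$

for every integer $1\le n<k$ with $\rho_n>0$. This is possible because, by Theorem 4.1, each of these finitely many bounds strictly exceeds $r_{2k}$.

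Let $t_1,t_2,\dots$ be any enumeration of $D$. List $Z_1,t_1,Z_2,t_2,\dots$ and delete repetitions. Then $Z_i$ lies among the first $3\cdot2^i$ points. Given $m\ge48n$, take the largest $i$ with $3\cdot2^i\le m$. The corresponding $k$ exceeds $m/12$, so $\sqrt{n/k}\le\sqrt{12n/m}\le1/2$. The displayed factor is therefore at most $1+4\sqrt{12n/m}\le1+14\sqrt{n/m}$. ∎

To obtain a rate from Theorem 4.1 one need not construct any points. We illustrate this with periodic fields having an arbitrary summable spectrum. Let $T=(\mathbb R/2\pi\mathbb Z)^d$, and suppose that $x$ has continuous paths and

$$u_t=\sum_{j\in\mathbb Z^d}\sqrt{\lambda_j}\,g_j\,\bigl(\cos(j\cdot t)+\sin(j\cdot t)\bigr).$$

Here the $g_j$ are independent standard normal variables and $\lambda_j=\lambda_{-j}\ge0$. The covariance is $\sum\lambda_j\cos(j\cdot(s-t))$, and the mean is arbitrary. Let $e_1,\dots,e_d$ now denote the coordinate vectors of $\mathbb Z^d$.

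**Theorem 4.3.** *Suppose that $\lambda_{e_l}>0$ for $l=1,\dots,d$. If $\Lambda=-\Lambda\subset\mathbb Z^d$ has $n\ge1$ elements, then*

$$r_{4n}\le6\Bigl(\sum_{l=1}^d\lambda_{e_l}^{-1/2}\Bigr)\sum_{j\notin\Lambda}\|j\|^2\lambda_j.$$

**Proof.** Call the last sum $\kappa$, and assume that it is finite. For finite $F\subset D$, let $H$ be spanned by the $u_t$ with $t\in F$, the $g_j$ with $j\in\Lambda$, and the $g_{\pm e_l}$. Let $P$ project onto the span of $(g_j)_{j\in\Lambda}$, let $Q=I-P$, and let $P_l$ project onto the span of $g_{e_l},g_{-e_l}$. With $h=s-t$,

$$\|Q(u_s-u_t)\|^2=\sum_{j\notin\Lambda}\lambda_j|e^{ij\cdot h}-1|^2\le\kappa\sum_l|e^{ih_l}-1|^2=\kappa\sum_l\frac{\|P_l(u_s-u_t)\|^2}{2\lambda_{e_l}}.$$

Lemma 3.1 with $G=I$ and $M=P$ therefore gives

$$\Psi_\beta(I)-\Psi_\beta(P)\le\operatorname{tr}(QA)\le\kappa\sum_l\frac{\operatorname{tr}(P_lA)}{2\lambda_{e_l}}.$$

The gradient of $f_\beta$ is a convex combination of the $u_t$, and $\|P_lu_t\|^2=2\lambda_{e_l}$. So (7) gives $\operatorname{tr}(P_lA)\le\sqrt{2\lambda_{e_l}}\,E\|P_lg\|\le2\sqrt{\lambda_{e_l}}$. Letting $\beta\to\infty$ and then $F\uparrow D$, we obtain $\rho_n\le\kappa\sum_l\lambda_{e_l}^{-1/2}$. Apply Theorem 4.1 with $k=2n$. ∎

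For example, if $\lambda_j\asymp(1+\|j\|)^{-2\nu-d}$ with $\nu>1$, then $r_m=O(m^{-2(\nu-1)/d})$. By the Karhunen–Loève theorem, the root mean square $L_2$ error in approximating $x$ from any $m$ linear functionals is at least of order $m^{-\nu/d}$. For $\nu>2$ the optimization loss is thus of smaller order than the approximation error.

**5. Lower bounds.** From now on $m$ and $n$ are positive integers, and $\Gamma(m,n)$ is the constant defined in Section 1. In all the examples $T=D$ is finite.

The competing experiments in this section have at most $n$ members. Such an experiment consists of affine functionals of $x$ plus noise independent of $x$, and removing the noise cannot increase the loss. Our lower bounds therefore remain true if $\rho_n$ is defined using only $n$ exact linear functionals.

We need an estimate for a perturbed maximum. If $y_J=\max_jy_j$, then for any real numbers $z_j$,

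$$0\le\max_j(y_j+z_j)-y_J-z_J\le\sum_{i<j}\bigl(|z_i-z_j|-|y_i-y_j|\bigr)^+. \tag{10}$$

Indeed, the middle expression equals $\max_j(z_j-z_J-|y_j-y_J|)$.

**Lemma 5.1.** *Let $\theta$ be standard normal. Let $h_j$ be finitely many continuous piecewise linear functions, each with finitely many pieces, such that all slopes of $h_j-h_i$ are at least $1$ when $i<j$. Let $p_j$ be the probability that $h_j(\theta)$ is the largest. If $(z_j)$ is square integrable and independent of $\theta$, then*

$$0\le E\max_j\bigl(h_j(\theta)+z_j\bigr)-E\max_jh_j(\theta)-\sum_jp_jEz_j\le\sum_{i<j}E(z_i-z_j)^2.$$

**Proof.** Use (10) with $y_j=h_j(\theta)$. Each $y_j-y_i$ with $i<j$ has a density bounded by $1$, and $\int(b-|y|)^+dy=b^2$ for $b\ge0$. ∎

The examples consist of pairs of points. The two values in a pair share a random offset. This offset has little effect on the maximum, but it conceals the difference within the pair unless both points are observed.

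**Theorem 5.1.** *If $m<2n$, then $\Gamma(m,n)=\infty$.*

**Proof.** Fix $L\ge1$, and put

$$h_0(\theta)=|\theta|,\qquad h_j(\theta)=(j+1)\theta-\sum_{i=1}^j(L+i)\quad(1\le j<n).$$

Lemma 5.1 applies, and every $p_j$ is positive. If $\theta\le L$, then $h_{j-1}(\theta)-h_j(\theta)\ge1$ for $1\le j<n$.

Let $\theta,\xi_0,\dots,\xi_{n-1},\eta_1,\dots,\eta_{n-1}$ be independent standard normal variables, and put $\eta_0=0$. For $a>0$ define a Gaussian function on $2n$ points by

$$x(0,\pm)=a\xi_0\pm\theta,\qquad x(j,\pm)=h_j(\theta)+a\xi_j\pm a^{3/2}\eta_j\quad(1\le j<n).$$

We let $a\to0$ with $n$ and $L$ fixed.

Consider the experiment $(\theta,\eta_1,\dots,\eta_{n-1})$. Put $y_j=h_j(\theta)+a^{3/2}|\eta_j|$. The conditional mean has maximum $\max y_j$, whereas $S(x)=\max(y_j+a\xi_j)$. The $\xi_j$ are centered and independent of the $y_j$, so (10) gives

$$\rho_n\le\sum_{i<j}E\bigl(a|\xi_i-\xi_j|-|y_i-y_j|\bigr)^+.$$

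On $\{\theta\le L\}$ the $h_j(\theta)$ are at least $1$ apart. Since $(z-1)^+\le z^3$ for $z\ge0$, this event contributes $O(a^3)$. On $\{\theta>L\}$ the normal density $\varphi$ is at most $\varphi(L)$. Integrating first over $\theta$, we see that this event contributes at most $2\varphi(L)a^2$ to each term. Hence

$$\rho_n\le n^2\varphi(L)a^2+O(a^3). \tag{11}$$

A set of $m$ points omits some point, and we may suppose that all the others are observed. A hat will denote conditional expectation given the observations.

Suppose first that the omitted point belongs to a pair $j\ge1$. The observations determine $\theta$ and all $\xi_i,\eta_i$ with $i\ne j$. Beyond these they give only one of $\xi_j\pm\sqrt a\,\eta_j$. Thus $\hat\eta_j\to0$ in $L_2$. Apply Lemma 5.1 with $z_i=a\xi_i+a^{3/2}|\eta_i|$, and again with $z_i=a\hat\xi_i+a^{3/2}|\hat\eta_i|$. The loss is

$$\bigl(p_j\sqrt{2/\pi}+o(1)\bigr)a^{3/2}.$$

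Suppose next that the omitted point belongs to pair $0$. The observations amount to the $\eta_j$ and to $b_j\theta+a\xi_j$ for $0\le j<n$, where $|b_j|=j+1$. The conditional variance of $\theta$ is

$$v=\frac{a^2}{a^2+1^2+\dots+n^2}.$$

Let $U$ be the event that $|\hat\theta|\le\sqrt v/2$ and that $a|\hat\xi_j|+a^{3/2}|\eta_j|<1/2$ for all $j$. The second condition fails with probability $O(a^2)$, so $P(U)\sim\sqrt{v/2\pi}$. On $U$ the maximum of $\hat x$ is attained in pair $0$ and equals $a\hat\xi_0+|\hat\theta|$. Since $S(x)\ge a\xi_0+|\theta|$, the conditional expectation of $S(x)$ is at least $a\hat\xi_0+\sqrt{2v/\pi}$. The conditional loss is therefore at least $\sqrt v/4$ on $U$, and it is nonnegative elsewhere.

The two cases together give $\liminf_{a\to0}a^{-2}r_m\ge1/(11n^3)$. By (11), $\Gamma(m,n)\ge1/(11n^5\varphi(L))$. Let $L\to\infty$. ∎

For $m\ge2n$, a similar construction reduces the lower bound to a question about projections.

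**Lemma 5.2.** *Let $\eta_1,\dots,\eta_N$ be linearly independent, centered and jointly Gaussian. For a subspace $V$ of their span in $L_2$, put*

$$\ell(V)=\sum_{j=1}^N\bigl(\|\eta_j\|-\|P_V\eta_j\|\bigr).$$

*Let $V_K$ be the span of $(\eta_j)_{j\in K}$, and let $k=\lfloor m/2\rfloor$. If $\dim V\le n-1$ and $\ell(V)>0$, then*

$$\Gamma(m,n)\ge\min_{\#K\le k}\frac{\ell(V_K)}{\ell(V)}.$$

**Proof.** Put $h_j(\theta)=j\theta-b_j$, where $b_{j+1}-b_j$ is the $j/N$ quantile of the standard normal law. Then every $p_j$ equals $1/N$. Let $\theta,\xi_1,\dots,\xi_N$ be standard normal, independent of each other and of $(\eta_j)$, and define

$$x(j,\pm)=h_j(\theta)+a\xi_j\pm a^{3/2}\eta_j.$$

Consider any experiment consisting of $\theta$ and some linear combinations of the $\xi_j$ and $\eta_j$. The conditional means $\hat\xi_j,\hat\eta_j$ are centered Gaussian variables independent of $\theta$. Two applications of Lemma 5.1, as in the preceding proof, show that the loss is

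$$\frac{a^{3/2}}N\sqrt{\frac2\pi}\,\sum_j\bigl(\|\eta_j\|-\|\hat\eta_j\|\bigr)+O(a^2). \tag{12}$$

For the experiment consisting of $\theta$ and a basis of $V$, the sum in (12) is $\ell(V)$.

Now take a set of at most $m$ points, and reveal $\theta$ as well. Let $K$ index the pairs observed completely, so that $\#K\le k$. The information consists of $\theta$, of $\xi_j,\eta_j$ for $j\in K$, and of one of $\xi_j\pm\sqrt a\,\eta_j$ for each pair observed once. This system remains linearly independent at $a=0$. The projections onto its span therefore converge as $a\to0$, and $\hat\eta_j\to P_{V_K}\eta_j$. So the sum in (12) tends to $\ell(V_K)$. There are only finitely many sets of points, and the lemma follows. ∎

**Theorem 5.2.** *Let $n\ge2$, $m\ge2n$, $k=\lfloor m/2\rfloor$ and $\alpha=\sqrt{n/(k+1)}$. Then*

$$\frac1{96}\,\frac\alpha{1-\alpha}\le\Gamma(m,n)-1\le\frac{2\alpha}{1-\alpha}.$$

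**Proof.** The upper bound is Theorem 4.1. For the lower bound put $d=n-1$. We apply Lemma 5.2 to two families.

The first is a block family of the kind used for lower bounds in column selection [4], [9]. Let $c=\sqrt{d/k}$ and $\sigma=\sqrt{1+c^2}$, and put

$$\eta_{ij}=c\zeta_i+\omega_{ij}\qquad(1\le i\le d,\ 1\le j\le l).$$

Here $l\ge2$, and the $\zeta_i,\omega_{ij}$ are independent standard normal variables. Let $V$ be spanned by the $d$ block averages. Each $P_V\eta_{ij}$ is the average of block $i$ and has norm at least $c$. Hence $0<\ell(V)\le dl(\sigma-c)$.

If $K$ has $k_i$ members in block $i$, then for $(i,j)\notin K$,

$$\|P_{V_K}\eta_{ij}\|=c\Bigl(\frac{k_ic^2}{1+k_ic^2}\Bigr)^{1/2}.$$

The function $\sqrt{z/(1+z)}$ is increasing and concave, and the average of the numbers $k_ic^2$ is at most $1$. Thus $\ell(V_K)\ge dl(\sigma-c/\sqrt2)-k\sigma$. Let $l\to\infty$. Since $\sigma-c\le1$ and $c\ge\alpha/\sqrt2$, we get

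$$\Gamma(m,n)\ge\frac{\sigma-c/\sqrt2}{\sigma-c}\ge1+\Bigl(1-\frac1{\sqrt2}\Bigr)c\ge1+\frac\alpha5. \tag{13}$$

For the second family put $q=k+1-d$ and $N=k+q$, so that $N-d=2q-1$. By Horn's theorem [10], any vector majorized by a given list of real eigenvalues is the diagonal of a real symmetric matrix with those eigenvalues. So there is an orthogonal projection $\Pi$ of rank $d$ on $\mathbb R^N$ with constant diagonal $d/N$. Let $\eta$ have covariance $\Pi+\varepsilon(I-\Pi)$. Its coordinates have a common variance $\sigma^2$, which tends to $d/N$ as $\varepsilon\to0$.

Let $V$ be spanned by the coordinates of $\Pi\eta$, so that $\dim V=d$. The conditional variance of $\eta_j$ given $V$ is $v_0=\varepsilon(N-d)/N$. Its conditional variance given all the other coordinates is the reciprocal of a diagonal entry of the inverse covariance, namely

$$v_1=\Bigl(\frac dN+\frac{N-d}{\varepsilon N}\Bigr)^{-1}\sim\frac{\varepsilon N}{N-d}.$$

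At least $q$ indices lie outside $K$. Therefore

$$\frac{\ell(V_K)}{\ell(V)}\ge\frac{q\bigl(\sigma-\sqrt{\sigma^2-v_1}\bigr)}{N\bigl(\sigma-\sqrt{\sigma^2-v_0}\bigr)}\longrightarrow\frac{qN}{(2q-1)^2}\ge\frac{k+1}{4q}\qquad(\varepsilon\to0).$$

Since $q\le2(k+1-n)$, it follows that

$$\Gamma(m,n)\ge\frac1{8(1-\alpha^2)}\ge\frac1{16(1-\alpha)}. \tag{14}$$

By (13), $1-1/\Gamma(m,n)\ge\alpha/6$. Multiplying this by (14) completes the proof. ∎

We have not determined the best numerical constants in (2), nor the order of $\Gamma(m,1)-1$.

**6. Sequential rules and other priors.** As in [13], the observations in Theorem 4.1 are fixed in advance. Unlike Rich's theorem, it also assumes a Gaussian prior. We show that neither restriction can simply be dropped. The first example uses the two stage pooling idea of Dorfman [5].

**Theorem 6.1.** *For every constant $C$ there are an integer $n$ and a Gaussian prior with the following property. The least loss attainable from $Cn$ sequentially chosen function values exceeds $C$ times the loss of a two stage rule using at most $n$ linear functionals.*

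**Proof.** Fix an integer $b\ge\max(2,6C)$. Let $N$ be a large multiple of $2b^2$, let $n=3N/b$, and let $x$ have $N$ independent standard normal values.

Divide the points into groups of size $b$ and observe the $N/b$ group averages. Let $z$ be the level that such an average exceeds with probability $1/b$. If between $1$ and $2N/b^2$ averages exceed $z$, evaluate all points of those groups and select the best. Otherwise select any point. This rule uses at most $n$ functionals.

Put $u=((2-1/b)\log N)^{1/2}$. The rule finds the maximum unless one of three events occurs.

(i) More than $2N/b^2$ averages exceed $z$. By Chebyshev's inequality this has probability $O(1/N)$.

(ii) $S(x)\le u$. This has probability at most $\exp(-N^{1/(2b)+o(1)})$.

(iii) Some value exceeds its group average by more than $u-z$. This has probability at most $N\exp\bigl(-(u-z)^2/(2-2/b)\bigr)=N^{-1/(2b-2)+o(1)}$.

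Since $E|x|^2=O(\log N)$, the Schwarz inequality shows that the loss is $O(N^{-\delta})$ for some $\delta>0$.

On the other hand, $Cn\le N/2$. Sequential evaluations at new points yield independent standard normal values, and unobserved points have conditional mean zero. The expected payoff from $N/2$ evaluations is therefore at most $EM^+$, where $M$ is the maximum of $N/2$ independent standard normal variables. The difference $EM^+-EM$ is exponentially small in $N$. With $\Phi$ the normal distribution function,

$$ES(x)-EM=\int\Phi(y)^{N/2}\bigl(1-\Phi(y)^{N/2}\bigr)\,dy.$$

By the Gumbel limit law for $M$ and Fatou's lemma, this integral is at least a positive constant times $(\log N)^{-1/2}$. Let $N\to\infty$. ∎

**Theorem 6.2.** *For each $n\ge2$ there is a log-concave prior on the functions on a finite set such that a rule based on $n$ fixed linear functionals has loss at most $4$, while every rule based on $m$ fixed function values has loss at least*

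$$\frac{n^{3/2}}{2(n+\pi^2m)}-3.$$

**Proof.** Let $T$ be a finite set of unit vectors in $\mathbb R^n$ such that $\sum_{t\in T}tt^*\ge nI$ and $\max_{t\in T}\langle z,t\rangle\ge(1-1/n)\|z\|$ for all $z$. Put

$$x(t)=\langle\theta,t\rangle+\xi_t.$$

Here $\theta$ is standard Gaussian in $\mathbb R^n$, and the $\xi_t$ are independent of each other and of $\theta$, with density $\cos^2(\pi y/2)$ on $[-1,1]$. This density is log-concave and has Fisher information $\pi^2$. The law of $x$ is a linear image of a log-concave law, so it is log-concave.

The least squares estimate $\tilde\theta=(\sum tt^*)^{-1}\sum x(t)t$ consists of $n$ linear functionals, and $E\|\tilde\theta-\theta\|^2\le1$. Maximizing $\langle\tilde\theta,t\rangle$ loses at most $2\|\tilde\theta-\theta\|+2$, which has expectation at most $4$.

Let $\hat\theta$ be the conditional mean of $\theta$ given $m$ values. The van Trees inequality [6] states, for a standard Gaussian parameter in $\mathbb R^n$ and data with Fisher information matrix $\mathcal I$, that $E\|\theta-\hat\theta\|^2\ge n^2/(n+\operatorname{tr}\mathcal I)$. Here $\operatorname{tr}\mathcal I\le\pi^2m$. Since $E\|\hat\theta\|^2=n-E\|\theta-\hat\theta\|^2$, the expected payoff of any rule is at most

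$$1+E\|\hat\theta\|\le1+\Bigl(n-\frac{n^2}{n+\pi^2m}\Bigr)^{1/2}\le1+\sqrt n-\frac{n^{3/2}}{2(n+\pi^2m)}.$$

Finally, $E\|\theta\|\ge\sqrt{n-1}$, so $ES(x)\ge(1-1/n)E\|\theta\|\ge\sqrt n-2$. ∎
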